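\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Diffuse Demand Forces Hubs in Every Equilibrium of the Fixed-Fee Payment Network Creation Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Diffuse Demand Forces Hubs}
\institute{}
\maketitle

\begin{abstract}
Payment networks move transactions off a blockchain and reward the nodes that forward them. Whether selfish nodes will build a centralized network has mainly been studied by testing individual graphs, such as the star, against one particular demand.

We give an asymptotic description of all pure and mixed Nash equilibria of the fixed-fee channel creation game of Avarikioti, Scheuner and Wattenhofer, for every \emph{diffuse} demand. Roughly, a demand is diffuse if the fees at stake per node exceed the price of a channel by more than a logarithmic factor, while the fees at stake between any two nodes are far below that price. With high probability, a vanishing fraction of the nodes then forwards almost all payments, and the money spent on channels equals one forwarding fee per payment, up to lower-order terms. Moreover, the dense subgraph decomposition of the demand determines, up to a small total error, how many hubs each node is attached to. If the demand is also well mixed, it determines all but a vanishing fraction of the network, which is a nested hierarchy of hubs. Neither of the two conditions can be relaxed by an unbounded factor.
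\end{abstract}

\section{Introduction}

A payment channel lets two parties exchange many payments at the price of one blockchain fee. Channels can be chained, as in the Lightning Network~\cite{poon}, and a node in the middle of a chain charges for forwarding. A node therefore has two reasons to open a channel: its own payments become cheaper, and it attracts the payments of others. Nobody plans the resulting network. Measurements suggest that it concentrates around a few hubs~\cite{lin}, which is what a decentralized currency was meant to avoid.

Avarikioti, Scheuner and Wattenhofer~\cite{asw} turned these incentives into a game. They defined it for an arbitrary set of payments and analyzed the homogeneous scenario, in which every node pays every other node equally often. There they found ranges of the forwarding fee for which the star, complete bipartite graphs and the clique are equilibria. This shows that hubs \emph{can} be stable. It does not show that decentralized networks are unstable, and it says nothing about a demand with merchants, communities or geography.

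In this work, we ask what \emph{must} happen. Given who pays whom, does every equilibrium have hubs? Can the network be read off the demand? How much of the blockchain does it consume? We answer these questions in the regime where routing matters most: there is a lot of traffic, but hardly any pair of nodes trades enough to justify a channel of its own.

\subsubsection{Our Contributions.}
Consider $N$ nodes and $P$ payments, with blockchain fee $F_B$ and a fixed forwarding fee $f_0<F_B$. The \emph{volume} of a set of payments is their number times $f_0/F_B$, so the total volume is $W=Pf_0/F_B$. Our main results concern \emph{diffuse} scenarios, which are defined in Section~\ref{sec:model}. It suffices that $W/(N\log P)\to\infty$ and that every pair of nodes has volume $o(1/\log N)$. If $W\ge N^{1+\Omega(1)}$ and $P$ is polynomial in $N$, then volume $o(1)$ per pair is enough. On top of this, $o(W)$ exceptional pairs may trade arbitrarily much; their payments are not counted in $P$. Nothing else is assumed about who pays whom.

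First, we prove that every pure or mixed equilibrium of a diffuse scenario has the following properties with probability $1-o(1)$ (Theorem~\ref{thm:main}).
\begin{itemize}
\item \emph{It is centralized.} A set of $o(N)$ nodes meets almost all channels and forwards almost all payments. This holds even if all nodes have the same demand up to symmetry and all trade is local.
\item \emph{It dissipates the fees.} It has $(1+o(1))W$ channels. Thus, to first order, the nodes spend on channels everything that they earn by forwarding.
\item \emph{It follows the densities of the demand.} Let $\rho_v$ be the density of node $v$ in the dense subgraph decomposition of the demand graph. Up to a total error of $o(W)$, each node $v$ has $\rho_v$ neighbors that rank above it by degree. Almost every payment, say from $s$ to $t$, can choose among $(1+o(1))\min\{\rho_s,\rho_t\}$ routes with one intermediary.
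\end{itemize}

Next, we show that for diffuse scenarios that are also well mixed, the equilibrium network is unique up to $o(W)$ edges and the names of the hubs: the $j$-th hub is joined to the nodes of density at least $j$ (Theorem~\ref{thm:hier}). When popularity follows a Zipf law with exponent below $1$, this yields a phase transition over a wide range of fees. Up to exponent $1/2$, all equilibria are close to a complete bipartite graph. Above it, the hub sizes follow a power law.

We then derive the consequences for the social cost. In diffuse scenarios, even the best equilibrium costs at least $(1-o(1))W/N$ times the optimum. For arbitrary scenarios, we determine the expected number of channels up to a logarithmic factor and an additive $O(N\log (NP))$. Last, we construct equilibria showing that the thresholds on the total volume and on the volume of a pair have the right order.

\section{Model}\label{sec:model}

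In this section, we recall the fixed-fee game of~\cite{asw} and define diffuse scenarios.

\paragraph{Capital \& fees.}
Capital is unlimited. A node may open a channel to any other node by paying the blockchain fee, and the channel can be used in both directions. We measure money in blockchain fees, so a channel costs $1$ and the forwarding fee is $f=f_0/F_B\in(0,1)$.

\paragraph{Information \& time.}
The payments are commonly known and all nodes move at once. Nodes may randomize independently, and each minimizes its expected cost. An \emph{equilibrium} is a pure or mixed Nash equilibrium. Since the game is finite, one always exists.

\paragraph{Notation.}
There is a set $V$ of $N\ge4$ nodes. A \emph{scenario} specifies $f$ and the number $k_{st}$ of payments from $s$ to $t$, for all $s\ne t$. Node $u$ opens channels to a set $S_u\subseteq V\setminus\{u\}$. The network $G=(V,E)$ has the edge $uv$ if $v\in S_u$ or $u\in S_v$. We write $\mu=\sum_u|S_u|$ for the number of channels and $m=|E|\le\mu$ for the number of edges. Further, $d(s,t)$ is the distance in $G$, $\Gamma(u)$ is the neighborhood of $u$, and $c_{st}=|\Gamma(s)\cap\Gamma(t)|$.

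If $(d(s,t)-1)f<1$, a payment from $s$ to $t$ follows a uniformly random shortest path, and the sender pays $f$ to each intermediate node. This is the equal sharing between shortest paths used in the calculations of~\cite{asw}. Otherwise the payment is executed on-chain at price $1$.

\paragraph{Cost Function.}
Let $R_u$ be the forwarding revenue of $u$, averaged over the choice of routes. The cost of $u$ is
\[
|S_u|+\sum_{t\neq u}k_{ut}\min\{(d(u,t)-1)f,\,1\}-R_u .
\]

\paragraph{Social Cost.}
Forwarding fees cancel in the sum of all costs. Hence the social cost is $\mu+b$, where $b$ is the number of on-chain payments.

\paragraph{Social Optimum.}
A star has social cost $N-1$. This is optimal if the pairs that exchange payments form a connected graph on $V$, because channels and on-chain payments together must then connect $V$.

\paragraph{Diffuse Scenarios.}
Fix a set $X$ of \emph{exceptional} pairs of nodes, possibly empty. A payment is \emph{ordinary} if its endpoints do not form an exceptional pair. Let $P$ be the number of ordinary payments. The \emph{volume} of a pair $st\notin X$ is $w_{st}=f(k_{st}+k_{ts})$, and we put $w_{st}=0$ for $st\in X$. For $T\subseteq V$, let $w(T)$ be the total volume of the pairs inside $T$. Define
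\[
W=w(V)=fP,\qquad \eps=\max_{s,t}w_{st}.
\]
Whenever we use the following two parameters, we assume $P\ge3$ and $\gamma>1$:
\[
\gamma=\frac{W}{N\ln P},\qquad
\theta=\frac1\gamma+\eps\,\frac{\ln N}{\ln\gamma}+\frac{|X|}{W}.
\]
A sequence of scenarios, each with its set $X$, is \emph{diffuse} if $\theta\to0$. We note that
\begin{equation}\label{eq:par}
\theta<1\quad\text{implies}\quad \eps\le\theta\ \text{ and }\ \gamma\le N\le P .
\end{equation}
Indeed, $P>W>N$ and $\gamma\le\eps N$. If $\eps>1$, then $\ln\gamma\le\ln\eps+\ln N\le\eps\ln N$, so $\theta>1$. Hence $\eps\le1$ and $\gamma\le N$, which gives $\eps\le\theta$.

\section{Channel Creation Game}

We begin with two properties that do not involve equilibria. Then we derive one inequality from each of three deviations. For diffuse scenarios these inequalities leave almost no slack, and this determines the structure of the network.

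\subsection{Basic Properties}

\begin{lemma}\label{lem:mono}
If a node $u$ opens additional channels, then none of its payments becomes more expensive, and its revenue from no payment decreases.
\end{lemma}
\begin{proof}
Distances do not grow, so prices do not grow and off-chain payments stay off-chain. Every new path between two other nodes passes through $u$. Hence the fraction of their shortest paths that contain $u$ does not decrease. \qed
\end{proof}

Next, we recall the dense subgraph decomposition~\cite{fujishige,hajek,tatti,danisch}. Split the volume of each pair between its endpoints, $w_{st}=y_{st}+y_{ts}$ with $y\ge0$, and let $\rho_s=\sum_t y_{st}$. Fix a splitting that minimizes $\sum_s\rho_s^2$. By strict convexity, the vector $\rho$ is unique. We call $\rho_s$ the \emph{density} of $s$, and write
\[
\rho(T)=\sum_{v\in T}\rho_v,\qquad V_\lambda=\{v:\rho_v\ge\lambda\}.
\]
Note that $\rho(V)=W$. The following facts are standard.

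\begin{lemma}\label{lem:dens}
If $y_{st}>0$, then $0<\rho_s\le\rho_t$. Moreover, $w(T)\le\rho(T)$ for all $T\subseteq V$, with equality for every set $V_\lambda$.
\end{lemma}
\begin{proof}
If $y_{st}>0$ and $\rho_s>\rho_t$, then moving a little volume from $y_{st}$ to $y_{ts}$ lowers the objective. Further, $\rho(T)-w(T)=\sum_{s\in T,\,t\notin T}y_{st}$. This sum is nonnegative, and by the first claim it vanishes for $T=V_\lambda$. \qed
\end{proof}

In particular, $V_j$ maximizes $w(T)/j-|T|$. It is therefore the most profitable set of clients for a hub that has to share every fee with $j-1$ competitors.

\subsection{Deviations}

In this subsection, $\EE$ denotes the expectation in an arbitrary equilibrium of an arbitrary scenario. We let a node deviate as follows:
\begin{enumerate}[label=(\Alph*)]
\item It becomes a hub for a given set of nodes.
\item It offers a shortcut, by adding channels to a random set of nodes.
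\item It gives up forwarding and closes most of its channels.
\end{enumerate}
In each case, we consider the $N$ unilateral deviations separately and add up their gains. In equilibrium, the expectation of this sum is at most zero.

\paragraph{\textbf{(Deviation A)}}
If many payments have few routes, a new hub is profitable.

\begin{lemma}\label{lem:entry}
For every $T\subseteq V$,
\[
\EE\sum_{\{s,t\}\subseteq T,\ st\notin E}\frac{w_{st}}{c_{st}+1}\ \le\ \frac{N-1}{N-2}\,|T|\ \le\ \frac32|T| .
\]
\end{lemma}
\begin{proof}
Let $u$ add $T\setminus\{u\}$ to $S_u$. Summed over $u$, the new channels cost at most $(N-1)|T|$. By Lemma~\ref{lem:mono}, no payment causes a loss. It remains to show that a payment between non-adjacent $s,t\in T$ contributes at least $f(N-2)/(c+1)$ to the sum of the gains, where $c=c_{st}$.

If $c\ge1$, each of the $N-2-c$ third nodes that are not common neighbors gains $f/(c+1)$, and the sender saves $f$. The total is $f(N-1)/(c+1)$.

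If $c=0$, each of the $N-2$ third nodes earns $f$ after its deviation. Before, they jointly earned at most the price of the payment. The sender's deviation saves this whole price, so the total is at least $f(N-2)$. \qed
\end{proof}

\paragraph{\textbf{(Deviation B)}}
A payment on a long route generates many fees. Shortcuts limit how much this adds to the total revenue.

\begin{lemma}\label{lem:long}
The expected total revenue from ordinary payments is at most $W+64N\ln N$.
\end{lemma}
\begin{proof}
Let $M_j$ be the expected volume of the pairs that are served off-chain and have distance at least $j$. The revenue in question is at most $W+\sum_{j=3}^{N-1}M_j$, so it suffices to prove $M_j\le64N/j$. For $j\in\{3,4\}$, Lemma~\ref{lem:entry} with $T=V$ gives $M_j\le3N/2$.

Let $j\ge5$. Let $T$ contain each node independently with probability $4/j$, and let $u$ add $T\setminus\{u\}$ to $S_u$. Summed over $u$, the expected cost is at most $4N^2/j$. Fix $G$, an off-chain payment of distance $d\ge j$, and a shortest path $v_0,\dots,v_d$ for it. The sets $\{v_i:i\le d/4\}$ and $\{v_i:i\ge3d/4\}$ are disjoint and have more than $j/4$ elements each. So $T$ meets both with probability at least $(1-1/e)^2>1/4$.

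Suppose that it does. The deviation of any third node $u$ reduces the distance to at most $d/2+2<d$, so $u$ lies on all new shortest paths and earns $f$. The third nodes jointly earned $f(d-1)$ before. The sender's deviation reduces the distance to at most $d/4+1$, which saves at least $f(d-1)/2$. Since $d-1\le N-2$, these gains sum to at least $f(N-2)/2$. With Lemma~\ref{lem:mono} we get $M_j(N-2)/8\le4N^2/j$, and hence $M_j\le64N/j$. \qed
\end{proof}

\paragraph{\textbf{(Deviation C)}}
A node that closes channels must still deliver its own payments. In a mixed equilibrium, it has to choose what to keep without seeing the network, and a wrong choice may send all its payments on-chain. The next lemma shows that a safe choice exists. It combines the greedy spanner~\cite{althofer} with a sampling argument in the style of Karger, Klein and Tarjan~\cite{kkt}. We use the classical fact that a graph on $N$ nodes without cycles of length at most $2r$ has at most $2N^{1+1/r}$ edges (see~\cite{althofer}).

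Let $r,J\ge1$ be integers and $0<p\le1$. \emph{Mark} each ordered pair of nodes with probability $p$, and give each node a uniformly random \emph{color} in $\{1,\dots,J\}$. These choices, denoted by $\omega$, are independent of each other and of the sets $S_u$.

\begin{lemma}\label{lem:sparse}
There are sets $S'_u\subseteq S_u$, where $S'_u$ is a function of $S_u$ and $\omega$ only, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $S'_u$ contains every $v\in S_u$ for which $(u,v)$ is marked.
\item $\EE\sum_u|S'_u|\le p\,\EE\mu+4JN^{1+1/r}/p$.
\item If a single node $u$ switches to $S'_u$, then with probability at least $1-N2^{-J}$ all nodes of $S_u$ remain at distance less than $2r$ from $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
We view a channel as an ordered pair $(u,v)$ with $v\in S_u$. Let $F_{u,i}$ be the graph formed by the marked channels of $u$ and the marked channels of all nodes of color $i$. Call the channel $(u,v)$ \emph{$i$-far} if $u$ and $v$ have distance at least $2r$ in $F_{u,i}$.

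We first fix $i$ and all sets $S_u$, and bound the expected number of $i$-far channels. Start with an empty graph $F$ and process the nodes in a fixed order. For node $u$, go through its channels in a fixed order. Call $(u,v)$ a \emph{candidate} if $u$ and $v$ currently have distance at least $2r$ in $F$, and insert it into $F$ if it is a marked candidate. After the last channel of $u$, reveal the color of $u$, and undo the insertions of $u$ unless this color is $i$.

The graph $F$ never has a cycle of length at most $2r$, so it ends with at most $2N^{1+1/r}$ edges. Whether $(u,v)$ is a candidate is decided before its mark and the color of $u$ are revealed. So a candidate stays in the final graph with probability $p/J$, and the expected number of candidates is at most $2JN^{1+1/r}/p$. While $u$ is processed we have $F\subseteq F_{u,i}$. Hence every $i$-far channel is a candidate.

Now let the sets $S_u$ be random again. For $v\in S_u$, put
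\[
q_i(u,v)=\Pr[\,(u,v)\text{ is $i$-far}\mid S_u,\omega\,].
\]
Let $S'_u$ consist of those $v\in S_u$ for which $(u,v)$ is marked or $\sum_iq_i(u,v)>J/2$. Then (i) holds. By Markov's inequality, the expected number of channels kept for the second reason is at most $(2/J)\cdot J\cdot2JN^{1+1/r}/p$. This gives (ii).

For (iii), condition on $S_u$ and $\omega$, and let $v\in S_u\setminus S'_u$. After the switch, the network still contains every $F_{u,i}$. So $v$ is at distance at least $2r$ from $u$ only if $(u,v)$ is $i$-far for all $i$. These $J$ events depend on the strategies of disjoint sets of nodes, and are therefore independent. By the inequality of arithmetic and geometric means, they all occur with probability $\prod_iq_i(u,v)\le2^{-J}$. A union bound over $v$ completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:exit}
For all integers $r,J\ge1$ with $2^J\ge P$ and all $0<p\le1$,
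\[
(1-p-2r\eps)\,\EE\mu\ \le\ W+2|X|+65N\ln N+\frac{4JN^{1+1/r}+3rN}{p}.
\]
\end{lemma}
\begin{proof}
Let $u$ switch to $S'_u$ and also open a channel to every $t$ with $ut\in X$. This is a valid mixed strategy, since it is independent of the choices of the other nodes. At worst, $u$ loses all its revenue. Summed over $u$, the revenue lost on exceptional payments is at most what their senders save, because each sender now delivers them for free. Let $\Delta$ be the expected sum, over all ordinary payments, of the price increase caused by the sender's deviation. The equilibrium condition and Lemma~\ref{lem:long} give
\begin{equation}\label{eq:exit}
\EE\mu\le\EE\sum_u|S'_u|+2|X|+W+64N\ln N+\Delta .
\end{equation}

Consider an ordinary payment from $u$ to $t$. Its price never exceeds $1$. So failures of the event in Lemma~\ref{lem:sparse}(iii) contribute at most $PN2^{-J}\le N$ to $\Delta$. If the event holds, the price grows by at most $2rf$, because only the first edge of a shortest path from $u$ can disappear.

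If $ut\notin E$, the price does not grow at all when $(u,x)$ is marked for some common neighbor $x$ of $u$ and $t$. Given $G$, there is no such $x$ with probability $(1-p)^{c}$, where $c=c_{ut}$. This is at most $1/(p(c+1))$, since $(c+1)p(1-p)^c$ is a binomial probability. Finally, the adjacent pairs have volume at most $\eps\mu$. Lemma~\ref{lem:entry} with $T=V$ now yields
\[
\Delta\le N+2r\eps\,\EE\mu+3rN/p .
\]
Substituting this bound and Lemma~\ref{lem:sparse}(ii) into~\eqref{eq:exit} proves the claim. \qed
\end{proof}

Suppose that $\theta$ is smaller than a suitable absolute constant. Choose
\[
r=\lceil2\ln N/\ln\gamma\rceil,\qquad p=\gamma^{-1/4},\qquad J=\lceil\log_2P\rceil .
\]
By~\eqref{eq:par}, we have $2r\eps\le6\theta$ and $N^{1/r}\le\sqrt\gamma$, and each of $r$, $J$ and $\ln N$ is $O(\ln P)$. Since $N\ln P=W/\gamma$, Lemma~\ref{lem:exit} becomes
\begin{equation}\label{eq:upper}
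\EE\mu\le\bigl(1+O(\theta^{1/4})\bigr)W .
\end{equation}

\subsection{Hubs}

We now show that about $W$ channels are also necessary to deter Deviation A, and that so few channels suffice only if they are arranged around hubs.

Rank the nodes by their degree in $G$, breaking ties in a fixed way. Let $H_s$ be the set of neighbors of $s$ that rank above $s$. We call them the \emph{hubs of $s$} and write $x_s=|H_s|$, so that $\sum_sx_s=m$. For an ordered pair with $y_{st}>0$, define
\[
\pi_{st}=\frac{y_{st}}{\rho_s},\qquad z_{st}=\frac{c_{st}+1}{\rho_s},\qquad h_{st}=|H_s\cap\Gamma(t)| .
\]
Put $\pi_{st}=0$ for all other pairs. Thus $\sum_t\pi_{st}\le1$ for every $s$. Let
\[
Q=\bigl\{(s,t):\ y_{st}>0,\ st\notin E,\ \deg s\le\rho_s/\sqrt\eps\,\bigr\}.
\]
We measure the slack of a network by two quantities:
\[
\Lambda=m-\sum_{Q}\pi_{st}h_{st},\qquad
\Xi=\sum_{Q}y_{st}\frac{(z_{st}-1)^2}{z_{st}} .
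\]
Both are nonnegative, the first because $h_{st}\le x_s$. If $\Lambda$ is small, then the hubs of a node are typically also adjacent to its trading partners. If $\Xi$ is small, then typically $c_{st}+1\approx\rho_s$.

\begin{lemma}\label{lem:slack}
Let $0<\eps\le1$. Every network satisfies
\begin{equation}\label{eq:Q}
W-\sum_Qy_{st}\le3\sqrt\eps\,m
\qquad\text{and}\qquad
\sum_Q\pi_{st}(c_{st}-h_{st})\le\sqrt\eps\,m .
\end{equation}
Every equilibrium satisfies
\begin{equation}\label{eq:slack}
0\le\EE[\Lambda+\Xi]\le(1+7\sqrt\eps)\,\EE m-W+2N .
\end{equation}
\end{lemma}
\begin{proof}
The adjacent pairs have volume at most $\eps m$. The nodes with $\rho_s<\sqrt\eps\deg s$ have total density at most $2\sqrt\eps\,m$. This proves the first bound in~\eqref{eq:Q}.

The difference $c_{st}-h_{st}$ counts the common neighbors $u$ that rank below $s$. Fix an edge $su$ where $u$ ranks below $s$ and $\deg s\le\rho_s/\sqrt\eps$. Its contribution to the second sum is at most
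\[
\sum_{t\in\Gamma(u)}\pi_{st}\le\frac{\eps\deg u}{\rho_s}\le\frac{\eps\deg s}{\rho_s}\le\sqrt\eps .
\]
Summing over the edges proves the second bound. It follows that
\begin{equation}\label{eq:z}
\sum_Qy_{st}z_{st}=\sum_Q\pi_{st}(c_{st}+1)\le m-\Lambda+\sqrt\eps\,m+N .
\end{equation}

Next, apply Lemma~\ref{lem:entry} to $T=V_\lambda$ and integrate over $\lambda>0$. We have $\int_0^\infty|V_\lambda|\,d\lambda=W$. The pair $\{s,t\}$ lies in $V_\lambda$ exactly when $\lambda\le\min\{\rho_s,\rho_t\}$, and by Lemma~\ref{lem:dens} this minimum is $\rho_s$ whenever $y_{st}>0$. As $W\le\binom N2$, we obtain
\begin{equation}\label{eq:zinv}
\EE\sum_Q\frac{y_{st}}{z_{st}}\le\frac{N-1}{N-2}\,W\le W+N .
\end{equation}
Since $(z-1)^2/z=z+1/z-2$, inequality~\eqref{eq:slack} follows from~\eqref{eq:z}, \eqref{eq:zinv} and the first bound in~\eqref{eq:Q}. \qed
\end{proof}

\begin{theorem}\label{thm:main}
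There is an absolute constant $C$ with the following property. Suppose that $\delta=C\theta^{1/16}<1$. Then in every equilibrium, all of the following hold with probability at least $1-\delta$. In a pure equilibrium, they hold with certainty.
\begin{enumerate}[label=(\alph*)]
\item The number of channels satisfies $|\mu-W|\le\delta W$.
\item The numbers of hubs satisfy $\sum_v|x_v-\rho_v|\le\delta W$.
\item For all but $\delta P$ ordinary payments, the endpoints $s,t$ are non-adjacent and $c_{st}$ lies between $(1-\delta)\min\{\rho_s,\rho_t\}$ and $(1+\delta)\min\{\rho_s,\rho_t\}$.
\item Some set $U$ of at most $4\sqrt\eps\,N$ nodes meets all but $\delta W$ channels. On average over the choice of routes, $U$ forwards all but $\delta P$ ordinary payments.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\xi=\theta^{1/16}$. By taking $C$ large, we may assume that $\xi$ is small. Consider the sum of nonnegative terms
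\[
Z=\Lambda+\Xi+(\mu-m)+\sqrt\eps\,\mu+N .
\]
By~\eqref{eq:par}, \eqref{eq:upper} and~\eqref{eq:slack}, we have $\EE Z\le(1+8\sqrt\eps)\EE\mu-W+3N=O(\xi^4)W$. Hence $Z\le\xi^3W$ with probability $1-O(\xi)$. We fix such an outcome and prove (a)--(d) with $O(\xi)$ in place of $\delta$.

\emph{Part (c).} If $|z-1|>\xi$, then $|z-1|/z\ge\xi/2$. So the sum of $y_{st}|z_{st}-1|$ over the pairs in $Q$ with $|z_{st}-1|>\xi$ is at most $2\Xi/\xi\le2\xi^2W$. Consequently, these pairs have total $y$-weight at most $2\xi W$, and
\begin{equation}\label{eq:l1}
\sum_Qy_{st}|z_{st}-1|\le3\xi W .
\end{equation}
Call $(s,t)\in Q$ \emph{typical} if $|z_{st}-1|\le\xi$ and $\rho_s\ge1/\xi$. The pairs with $\rho_s<1/\xi$ have $y$-weight at most $N/\xi\le\xi^2W$. Together with~\eqref{eq:Q}, this shows that all pairs that are not typical have total $y$-weight $O(\xi)W$. A typical pair is non-adjacent and satisfies $|c_{st}-\rho_s|\le2\xi\rho_s$, where $\rho_s=\min\{\rho_s,\rho_t\}$. Volume is proportional to the number of payments, so (c) follows.

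\emph{Parts (b) and (a).} Let $\tilde x_s=\sum_{t:(s,t)\in Q}\pi_{st}h_{st}$. Then $\sum_s|x_s-\tilde x_s|=\Lambda$. For $(s,t)\in Q$, we have $|h_{st}-\rho_s|\le(c_{st}-h_{st})+1+\rho_s|z_{st}-1|$. Hence, by~\eqref{eq:Q} and~\eqref{eq:l1},
\[
\sum_s|\tilde x_s-\rho_s|\le\Bigl(W-\sum_Qy_{st}\Bigr)+\sum_Q\pi_{st}|h_{st}-\rho_s|=O(\xi)W .
\]
This proves (b). Part (a) follows, because $\sum_sx_s=m$, $\sum_s\rho_s=W$ and $\mu-m\le Z$.

\emph{Part (d).} Write each edge as a pair $(s,u)$ with $u\in H_s$. Call it \emph{useful} if $x_s\le2\rho_s$ and $\sum_{t\in\Gamma(u)}\pi_{st}\ge1/2$. At most $2\sum_s|x_s-\rho_s|$ edges violate the first condition. At most $2\Lambda$ edges violate the second, because
\[
\sum_s\sum_{u\in H_s}\Bigl(1-\sum_{t\in\Gamma(u)}\pi_{st}\Bigr)\le\Lambda .
\]
So all but $O(\xi)W$ edges are useful. Since $\pi_{st}\le\eps/\rho_s$, a useful edge $(s,u)$ satisfies $\deg u\ge\rho_s/(2\eps)\ge x_s/(4\eps)$.

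Let $U$ be the set of non-isolated nodes $u$ that have at least $\sqrt\eps\deg u$ useful edges of the form $(s,u)$. Then
\[
\sqrt\eps\,|U|\le\sum_{(s,u)\text{ useful}}\frac1{\deg u}\le\sum_{s:\,x_s>0}x_s\cdot\frac{4\eps}{x_s}\le4\eps N .
\]
At most $2\sqrt\eps\,m$ useful edges $(s,u)$ have $u\notin U$. Thus $\sum_s|H_s\setminus U|=O(\xi)W$, and $U$ meets all but $O(\xi)W$ channels.

Finally, a typical pair $(s,t)$ has $c_{st}\ge\rho_s/2$ shortest paths. At most $(c_{st}-h_{st})+|H_s\setminus U|$ of them have their intermediate node outside $U$. So the $y$-weight of typical pairs that is forwarded outside $U$ is at most
\[
2\sum_Q\pi_{st}(c_{st}-h_{st})+2\sum_s|H_s\setminus U|=O(\xi)W .
\]
The remaining pairs have $y$-weight $O(\xi)W$, which proves (d). \qed
\end{proof}

\subsection{Hierarchy of hubs}

Theorem~\ref{thm:main} does not say whether two communities that never trade with each other use the same hubs. If trade is spread over the whole population, it determines the entire network. We call a sequence of scenarios \emph{well mixed} if
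\begin{enumerate}[label=(M\arabic*),leftmargin=*]
\item every set of pairs with total volume $o(W)$ has $o(N^2)$ elements, and
\item every set $T$ of $o(N)$ nodes has $w(T)=o(W)$.
\end{enumerate}
For example, both conditions hold if the volumes of all pairs are within a constant factor of each other. Given distinct nodes $u_1,u_2,\dots$, their \emph{density hierarchy} is the graph obtained by joining each $u_j$ to all nodes of $V_j\setminus\{u_j\}$.

\begin{theorem}\label{thm:hier}
Consider a diffuse and well mixed sequence of scenarios. In every equilibrium, with probability $1-o(1)$, the network differs from a density hierarchy in $o(W)$ edges.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}\label{eq:ui}
|T|=o(N)\quad\text{implies}\quad\rho(T)=o(W).
\end{equation}
Choose $\lambda$ with $W/\lambda=o(N)$ and $\lambda|T|=o(W)$. Then $|V_\lambda|\le W/\lambda=o(N)$. By Lemma~\ref{lem:dens} and (M2), $\rho(T)\le w(V_\lambda)+\lambda|T|=o(W)$.

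Now fix an outcome that satisfies (a)--(c) of Theorem~\ref{thm:main}, where $\delta=o(1)$. Number the nodes so that $\rho_1\ge\dots\ge\rho_N$. An \emph{inversion} is a triple $(i,j,u)$ with $i<j$ and $u\in H_j\setminus H_i$. We claim that there are $o(NW)$ inversions. For $i<j$,
\[
|H_j\setminus H_i|\le|x_j-\rho_j|+\max\{\rho_j-c_{ij},0\}+\bigl(c_{ij}-|H_i\cap H_j|\bigr),
\]
and we sum each of the three terms over all pairs.
\begin{itemize}
\item By (b), the first terms sum to at most $\delta NW$.
\item By (c), the pairs whose second term exceeds $\delta\rho_j$ have volume $o(W)$. By (M1), there are at most $\beta^2N^2$ of them, where $0<\beta=o(1)$. Let $T$ be the set of nodes $j$ that are the later node in more than $\beta N$ such pairs. Then $|T|\le\beta N$. So the second terms sum to at most $(\delta+\beta)NW+N\rho(T)$, which is $o(NW)$ by~\eqref{eq:ui}.
\item The third terms count paths $i,u,j$ with $i\in H_u$ or $j\in H_u$. There are at most $\sum_ux_u\deg u$ of these. Since $x_u^2\le\sum_{v\in H_u}\deg v\le2m$, this is at most $(2m)^{3/2}=O(\sqrt\eps\,NW)$, where we used $W\le\eps N^2$.
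\end{itemize}
This proves the claim. Choose $0<\alpha=o(1)$ so that there are at most $\alpha^3NW$ inversions.

Let $C_u=\{v:u\in H_v\}$ be the set of clients of $u$, and let $n_u=|C_u|$. Call $(j,u)$ \emph{misplaced} if $j\in C_u$ and $j>n_u$, and let $r_u$ be the number of misplaced pairs of $u$. Exactly $r_u$ of the nodes $1,\dots,n_u$ lie outside $C_u$. So a misplaced pair $(j,u)$ takes part in at least $\max\{r_u,\,j-n_u\}$ inversions $(i,j,u)$. Therefore, all but $\alpha W$ misplaced pairs satisfy $r_u<\alpha^2N$ and $j<n_u+\alpha^2N$.

Among these pairs, those with $n_u\ge\alpha N$ have $r_u\le\alpha n_u$, so there are at most $\alpha m$ of them. Those with $n_u<\alpha N$ have $j\le2\alpha N$, so there are at most $\sum_{j\le2\alpha N}x_j$ of them. This is $o(W)$ by (b) and~\eqref{eq:ui}. Hence $\sum_ur_u=o(W)$.

Replace each $C_u$ by $\{1,\dots,n_u\}$. This changes $o(W)$ client--hub pairs. List the nodes as $u_1,\dots,u_N$ by nonincreasing $n_u$. The hubs of each node $v$ are now $u_1,\dots,u_{x'_v}$ for some $x'_v$, and $\sum_v|x'_v-\rho_v|=o(W)$. Replacing $x'_v$ by $\lfloor\rho_v\rfloor\le N$ changes another $o(W)+N=o(W)$ pairs. After dropping loops and orientations, we are left with a density hierarchy. \qed
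\end{proof}

As an application, suppose that the $i$-th node has popularity $i^{-\sigma}$, and that two nodes trade in proportion to the product of their popularities. The homogeneous scenario of~\cite{asw} is the case $\sigma=0$.

\begin{corollary}\label{cor:zipf}
Fix $0\le\sigma<1$ and $a>0$, and let $N\to\infty$. Suppose that $k_{ij}+k_{ji}=(1+o(1))K(ij)^{-\sigma}$ uniformly over all pairs, where $K\le N^{O(1)}$. Let $W_0=f\sum_{i\ne j}k_{ij}$, and suppose that $W_0/(N\ln N)\to\infty$ and $W_0\le N^{2-a}$. Then in every equilibrium, with probability $1-o(1)$, the network differs in $o(W_0)$ edges from
\begin{itemize}
\item a complete bipartite graph with $\lfloor W_0/N\rfloor$ nodes on one side, if $\sigma\le1/2$;
\item a graph that joins hubs $u_1,u_2,\dots$ to nested sets of clients, the $j$-th of size
\[
\left\lfloor N\cdot\min\Bigl\{1,\Bigl(\frac{(2-2\sigma)W_0}{jN}\Bigr)^{1/(2\sigma-1)}\Bigr\}\right\rfloor,
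\quad\text{if }\sigma>1/2 .
\]
\end{itemize}
\end{corollary}
\begin{proof}
Let $\bar w_{ij}=f(k_{ij}+k_{ji})=\Theta\bigl(W_0N^{-2}(ij/N^2)^{-\sigma}\bigr)$, and let $X$ consist of the pairs with $\bar w_{ij}>1/\ln^2N$. Fix $q>1$ with $q\sigma<1$. Then $\sum\bar w_{ij}^{\,q}=O(N^2(W_0/N^2)^q)=O(W_0N^{-a(q-1)})$. Hence both $|X|$ and $\sum_X\bar w_{ij}$ are $o(W_0)$. So $W=(1-o(1))W_0$, and the sequence is diffuse.

All but $o(N^2)$ pairs have volume $\Omega(W/N^2)$, which gives (M1). Let $\phi(n)=\max_{|T|=n}w(T)$. Summing the volumes gives $\phi(n)/W=(n/N)^{2-2\sigma}+o(1)$ uniformly in $n$, which implies (M2).

Sort the densities so that $\rho_{(1)}\ge\dots\ge\rho_{(N)}$. The piecewise linear function $\psi$ with $\psi(n)=\sum_{i\le n}\rho_{(i)}$ is concave. By Lemma~\ref{lem:dens}, it is at least $\phi$, and equals $\phi$ at its endpoints and breakpoints. So $\psi$ is the least concave majorant of $\phi$. It follows that $\psi(xN)/W\to x^\kappa$ uniformly on $[0,1]$, where $\kappa=\min\{1,2-2\sigma\}$. By concavity, the derivatives converge almost everywhere. They are probability densities, so by Scheff\'e's lemma they converge in $L^1$. Therefore
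\[
\sum_i\Bigl|\rho_{(i)}-\kappa\frac{W_0}{N}\Bigl(\frac iN\Bigr)^{\kappa-1}\Bigr|=o(W).
\]
Apply Theorem~\ref{thm:hier} and replace the densities by these approximations, capped at $N$. This changes $o(W)$ edges. For $\sigma>1/2$, it gives the stated sizes. For $\sigma\le1/2$, it gives $\lfloor W_0/N\rfloor$ hubs that are joined to all nodes, and we delete the $o(W)$ edges between them. \qed
\end{proof}

\subsection{Social cost}

The price of anarchy and the price of stability compare the expected social cost of the worst and of the best equilibrium, respectively, with the social optimum.

\begin{corollary}\label{cor:cost}
For a diffuse sequence of scenarios, every equilibrium satisfies
\[
(1-o(1))W\le\EE[\mu+b]\le(1+o(1))W+\frac{3N}{2f}.
\]
In particular, the price of stability is at least $(1-o(1))W/N$. Suppose in addition that $N/f=o(W)$ and that the pairs that exchange payments form a connected graph on $V$. Then the prices of anarchy and stability are both $(1+o(1))W/N$.
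\end{corollary}
\begin{proof}
By~\eqref{eq:upper} and~\eqref{eq:slack}, $\EE\mu=(1+o(1))W$. The endpoints of an on-chain payment are non-adjacent and have no common neighbor. So by Lemma~\ref{lem:entry}, at most $3N/(2f)$ ordinary payments are on-chain in expectation. A node sends at most one on-chain payment to any given receiver in expectation, since otherwise it would gain from a direct channel by Lemma~\ref{lem:mono}. Exceptional pairs thus add at most $2|X|=o(W)$. The remaining claims follow by comparison with the social optimum. \qed
\end{proof}

A weaker estimate of the number of channels needs no assumption on the demand.

\begin{corollary}\label{cor:all}
For an arbitrary scenario with $P_0\ge2$ payments in total, let $W^*=\sum_{\{s,t\}}\min\{1,f(k_{st}+k_{ts})\}$. Every equilibrium satisfies
\[
\frac{W^*-2N}{8}\le\EE\mu=O\bigl(W^*\log N+N\log(NP_0)\bigr).
\]
\end{corollary}
\begin{proof}
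The proof of Lemma~\ref{lem:slack} uses only that the volumes are at most $\eps\le1$ and satisfy Lemma~\ref{lem:entry}. Both hold, with $\eps=1$ and $X=\emptyset$, for the volumes truncated at $1$. So~\eqref{eq:slack} gives the lower bound.

For the upper bound, let $r=\lceil\log_2N\rceil$, $p=1/4$ and $J=\lceil\log_2P_0\rceil$. Let $X$ consist of the pairs with $f(k_{st}+k_{ts})>1/(8r)$. Then $|X|\le8rW^*$, $W\le W^*$ and $1-p-2r\eps\ge1/2$. Now apply Lemma~\ref{lem:exit}. \qed
\end{proof}

\subsection{Regular graphs and random stars}

Finally, we show that the logarithms in the definition of a diffuse scenario are needed. Both constructions have $X=\emptyset$. In the first, the total volume is large, all pairs have vanishing volume, and $\theta$ stays bounded. Nevertheless, there is an equilibrium without any hub.

\begin{proposition}
There are scenarios with $\gamma\to\infty$, $\eps\to0$ and $\eps\ln N/\ln\gamma\le4+o(1)$ that have a pure equilibrium in which the network is regular, no payment is forwarded, and $\mu=W/\eps$.
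\end{proposition}
\begin{proof}
Erd\H{o}s and Sachs~\cite{erdos} proved that for all $D,g\ge3$, there is a $D$-regular graph $G$ of girth at least $g$ with $N\le D^g$ nodes. Let $g\to\infty$, $D=g^6$ and $f=2/(g-2)$. For each edge of $G$, let one endpoint send one payment to the other, and let the sender open the channel. Then $\eps=f$ and $\mu=P=ND/2$. Since $\ln P\le2g\ln D$, we have $\gamma\ge D/(2g^2\ln D)\ge\sqrt D$ for large $g$. Hence $\eps\ln N/\ln\gamma\le2g\eps=4+o(1)$.

Suppose that a node $u$ closes its channels to a set $Y$ and opens channels to a set $Y'$ of new neighbors. It earns nothing, because the payments of all other senders remain direct. Its payment to $t\in Y$ now costs less than $1$ only if some current neighbor of $u$ is at distance less than $(g-2)/2$ from $t$ in $G-u$. The old neighbors of $u$ have pairwise distance at least $g-2$ in $G-u$. So this neighbor lies in $Y'$, and it serves only one such $t$. Therefore at least $|Y|-|Y'|$ payments of $u$ cost $1$ each, which cancels any saving on channels. \qed
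\end{proof}

In the second construction, the pairs have tiny volume but $\gamma$ stays bounded. The nodes open extra channels as an insurance against being disconnected, as in the volunteer's dilemma~\cite{diekmann}, and part (a) of Theorem~\ref{thm:main} fails.

\begin{proposition}
There are homogeneous scenarios with $\eps=(\ln N)/N$ and $\gamma\to1/6$ that have a mixed equilibrium in which $\mu\ge(2-o(1))W$ with probability $1-o(1)$.
\end{proposition}
\begin{proof}
Let $k_{st}=N$ for all $s\neq t$, and let $f=(\ln N)/(2N^2)$. Then $W=\frac12(N-1)\ln N$ and $\gamma\to1/6$. Let each node become a \emph{center} with probability $q$. A center opens channels to all other nodes, and a non-center opens none.

Suppose that $u$ instead opens channels to $j$ fixed nodes, and compare this with opening none. If no other node is a center, $u$ saves $Nj$ and earns $fNj(j-1)$. If there are $c\ge1$ other centers and $j'$ of the $j$ nodes are non-centers, $u$ saves $fNj'$ and earns $fNj'(j'-1)/(c+1)$. By symmetry, the expected net gain has the form
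\[
g_q(j)=(A_q-1)\,j+B_q\,j(j-1),
\]
where $A_q\ge N(1-q)^{N-1}$ and $B_q\ge0$ are continuous in $q$.

Since $g_0(N-1)>0>g_1(N-1)$, some $q$ satisfies $g_q(N-1)=0=g_q(0)$. By convexity, $g_q(j)\le0$ for all $0\le j\le N-1$, so this $q$ gives an equilibrium. From $g_q(1)\le0$ we get $N(1-q)^{N-1}\le1$, and thus $qN\ge(1-o(1))\ln N$. By Chebyshev's inequality, there are at least $(1-o(1))\ln N$ centers with probability $1-o(1)$. Each of them opens $N-1$ channels. \qed
\end{proof}

\section{Related Work}

The closest work is that of Avarikioti, Scheuner and Wattenhofer~\cite{asw}, from which we take the game. Deviation A generalizes their deviation in which an outer node becomes a further center, and Deviation C generalizes the one in which a center closes channels. The narrow fee windows that they computed for complete bipartite graphs suggested to us that these two constraints might nearly meet in general.

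Avarikioti, Heimbach, Wang and Wattenhofer~\cite{ride} give separate weights to betweenness and closeness under uniform traffic. They analyze several graph families, show that the clique is the only equilibrium when the closeness weight is large, and bound the price of anarchy for a differently normalized social cost. Avarikioti, Lizurej, Michalak and Yeo~\cite{lcg} study stars, paths and cycles when traffic follows a Zipf law over the degree ranks. In their model the demand depends on the network, whereas in Corollary~\ref{cor:zipf} it is given in advance. General sets of payments were considered in~\cite{design}, but for a single designer. We are not aware of an earlier result that derives the structure of all equilibria of a payment network game from a general demand.

Network creation games go back to Fabrikant et al.~\cite{fabrikant}. Heterogeneous traffic was studied by Albers et al.~\cite{albers} and, with bilateral contracts, by \`Alvarez and Fern\`andez~\cite{alvarez}. In these models, nodes do not compete for a fee on each forwarded unit. Rewards for intermediaries appear in the structural hole models of Goyal and Vega-Redondo~\cite{goyal}, where stars emerge, and of Kleinberg et al.~\cite{kleinberg}, who construct complete multipartite equilibria. Nested networks arise in the dynamics of K\"onig, Tessone and Zenou~\cite{konig}. Recently, Arieli et al.~\cite{arieli} proved that all equilibria are core--periphery networks when players maximize a walk-based centrality. These structural results concern identical players. In our setting, the layers of the hierarchy are dictated by the demand.

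The idea that competition for a rent turns it into a social cost is classical~\cite{posner}. The density vector is a lexicographically optimal base in the sense of Fujishige~\cite{fujishige} and a balanced load in the sense of Hajek~\cite{hajek}. In graph mining, it is known as the density-friendly decomposition~\cite{tatti,danisch}. Our contribution is to show that it governs the equilibria of the channel creation game.

\section{Conclusion}

We analyzed all equilibria of the fixed-fee channel creation game under diffuse demand. With high probability, a vanishing fraction of the nodes forwards almost all ordinary payments, and the densities of the demand determine how many hubs compete for almost each of them. For well mixed demand, they determine almost the whole network. The complete bipartite graphs of~\cite{asw} correspond to the case in which all densities are equal.

In this regime, the network carries asymptotically $F_B/f_0$ ordinary payments per channel. A higher forwarding fee therefore buys more competing hubs, and it does so with proportionally more blockchain transactions.

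Our bounds are asymptotic, and we made no attempt to optimize the exponent in Theorem~\ref{thm:main}. We leave open which diffuse scenarios have a pure equilibrium, and whether the densities still govern the network when capital is limited or nodes choose their own fees.

\end{document}
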